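# A TIGHT LOWER BOUND ON THE NUMBER OF NEWTON SYSTEMS USED BY DETERMINISTIC METHODS FOR LINEAR AND SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel function yields a search direction by changing the right-hand side of the Newton system. We determine what can be gained by any such change. We consider all deterministic methods that access the $m$ constraints only through products with the constraint operator or its adjoint, and through Newton systems with arbitrary positive definite scalings and right-hand sides. All other computation is free. For linear programming in $n$ nonnegative variables, started at a central point with duality gap $n$, the worst-case number of these operations needed for accuracy $\varepsilon\le n/2$ is, up to absolute constants,
$$\min\Big\{m,\ n-m,\ \sqrt n\log\frac n\varepsilon\Big\}.$$
For semidefinite programming of order $n$ the same holds with $n(n+1)/2-m$ in place of $n-m$, whenever the minimum is at most $n$. The lower bound applies even to estimating the optimal value. Hence, in this model and for $\log(n/\varepsilon)\le\sqrt n$, no kernel function, scaling or step size rule improves the order of the small-update bound. Moreover, no deterministic method in the model matches the $\sqrt{\text{rank}}$ bound of the randomized method of Lee and Sidford.

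**Keywords:** linear programming; semidefinite programming; interior point methods; kernel function; Newton system; lower complexity bound.

**2020 AMS Subject Classification:** 90C05, 90C22, 90C51, 90C60.

## 1. Introduction

We study the semidefinite optimization (SDO) problem
$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\}$$
and its dual
$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$
The matrices are real and symmetric of order $n$, the $A_i$ are linearly independent, and $C\bullet X=\operatorname{tr}(CX)$. Linear optimization (LO) is the case in which all matrices are diagonal.

Interior point methods (IPMs) solve these problems through a sequence of Newton systems. The bound $O(\sqrt n\log\frac n\varepsilon)$ on their number goes back to Renegar [1] for LO, and it also holds for SDO [2,3]. Many other search directions have since been proposed. Self-regular and eligible kernel functions [4,5] bring large-update methods within a factor $\log n$ of this bound, and the direction of Ai and Zhang [6] attains it in a wide neighborhood. Bounibane, Guemmaz and Djeffal [7] use the kernel function
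$$\psi(t)=(p+2)t^2-(p+3)t-\log t+t^{-p},\qquad p\ge2.$$
For $p=2$ they report the bounds $O(n^{2/3}\log\frac n\varepsilon)$ and $O(\sqrt n\log\frac n\varepsilon)$ for large and small updates. Their experiments need only a few iterations, and the number does not grow with $n$. One would like to know whether some direction goes below $\sqrt n\log\frac n\varepsilon$ on all problems.

There are reasons to hope so. For $\ell_\infty$ regression with constant relative accuracy, about $n^{1/3}$ weighted least squares problems suffice [8]. Reweighting breaks the square-root bound for flows with unit capacities [9]. For LO, Lee and Sidford [10] replace $\sqrt n$ by $\sqrt m$, up to logarithmic factors, using random right-hand sides.

The known lower bounds for IPMs restrict the directions or the trajectory. Todd and Ye [11] show that a class of long-step methods needs $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [12] force nearly $\sqrt n$ iterations on methods that stay close to the central path. The bounds in [13,14] also concern trajectories in a neighborhood of a central path. Lower bounds without such restrictions are known for methods that only multiply by the data matrix [15,16], but one Newton system can replace many products.

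The aim of this paper is to find the optimal number of Newton systems when the method may choose them freely. It may use any positive definite scaling, diagonal or not, and any right-hand side. It may keep all earlier directions and leave every neighborhood of the central path. We require only that it is deterministic and that it learns about the $A_i$ only from Newton systems and products. Let $N=n$ for LO and $N=n(n+1)/2$ for SDO. Starting from $X^0=S^0=E$, and for $\varepsilon\le n/2$, we show that the optimal worst-case count has order
$$M=\min\Big\{m,\ N-m,\ \sqrt n\log\frac n\varepsilon\Big\}\tag{1}$$
whenever $M\le n$. This condition always holds for LO. In particular, when $m$ and $N-m$ are at least $\sqrt n$, halving the gap takes $\Omega(\sqrt n)$ operations in the worst case.

The proof uses an adversary that builds the constraints while the method runs, an idea due to Nemirovsky and Yudin [17]. It answers each Newton system with primal and dual directions that have a large positive and a large negative entry. Concentrated directions are a familiar cause of short steps; see for example [9]. The new point is an exact reduction. The four large entries allow the adversary to eliminate four variables and continue with a problem of the same kind. The method knows nothing about the new problem, and its gap is smaller by only a factor $1-O(1/\sqrt n)$.

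The paper is organized as follows. Section 2 recalls the central path and the kernel directions, and defines the class of methods. Section 3 proves two properties of the Newton system. Section 4 gives the reduction, the complexity bounds and their consequences. Section 5 contains concluding remarks.

We use the following notation. The space $\mathbf M$ consists of the diagonal $n\times n$ matrices for LO and of the symmetric ones for SDO, so $N=\dim\mathbf M$. We write $\mathcal AX=(A_i\bullet X)_{i\le m}$ and $\mathcal A^*y=\sum_i y_iA_i$. The identity matrix in $\mathbf M$ is $E$, the identity operator is $I$, and $e_1,\dots,e_n$ are the unit vectors. Vector norms are Euclidean, and $\zeta^\pm=\max\{\pm\zeta,0\}$. A linear operator $H$ on a Euclidean space is called *positive* if $\langle z,Hz\rangle>0$ for all $z\neq0$. It need not be symmetric.

## 2. Preliminaries

### 2.1. Central path and kernel search directions

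As in [7], we assume a feasible starting point with $X^0=S^0=E$. After shifting the objective by a constant we may take $y^0=0$. Thus
$$C=E,\qquad b=\mathcal AE,\qquad 1\le m<N.\tag{2}$$
Both problems then have optimal solutions and a common optimal value $z^*$. Every feasible triple satisfies
$$b^Ty\le z^*\le C\bullet X,\qquad C\bullet X-b^Ty=X\bullet S.$$
The central path consists of the feasible triples with $XS=\mu E$, $\mu>0$. The starting point corresponds to $\mu=1$ and has gap $n$.

Let $D\succ0$ be the Nesterov–Todd (NT) scaling, defined by $D^2SD^2=X$, and let $V=DSD/\sqrt\mu$. A kernel function $\psi$ gives the barrier function $\Psi(V)=\operatorname{tr}\psi(V)$ and the direction
$$\begin{cases}\mathcal A\Delta X=0,\\ \mathcal A^*\Delta y+\Delta S=0,\\ D^{-2}\Delta XD^{-2}+\Delta S=-\sqrt\mu\,D^{-1}\psi'(V)D^{-1}.\end{cases}\tag{3}$$
This is system (10) of [7] in unscaled form. It is used as follows.

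---
**Algorithm 1.** Generic kernel-based IPM

Input: $\psi$, a threshold $\tau$, an update parameter $\theta\in(0,1)$, an accuracy $\varepsilon$.

1. Set $(X,y,S)=(E,0,E)$ and $\mu=1$.
2. Replace $\mu$ by $(1-\theta)\mu$.
3. While $\Psi(V)\ge\tau$, solve (3) and take a step that keeps $X,S\succ0$.
4. If $n\mu\ge\varepsilon$, return to step 2.
---

Each solution of (3) is an *inner iteration*. We use one known upper bound. For $\varepsilon\le n/2$, the small-update method with full NT steps reaches a feasible triple with $X\bullet S\le\varepsilon$ after $O(\sqrt n\log\frac n\varepsilon)$ systems of the form (3); see [3, Chapter 7].

### 2.2. The class of methods

**Definition 2.1.** A *call* is one of the following operations.

a) Given $U\in\mathbf M$, compute $\mathcal AU$.

b) Given $w\in\mathbb R^m$, compute $\mathcal A^*w$.

c) Given a positive operator $H$ on $\mathbf M$, $w\in\mathbb R^m$ and $U,R\in\mathbf M$, compute the solution of
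$$\begin{cases}\mathcal A\Delta X=w,\\ \mathcal A^*\Delta y+\Delta S=U,\\ H\Delta X+\Delta S=R.\end{cases}\tag{4}$$

System (4) has a unique solution. Indeed, in the homogeneous system $\Delta X\bullet\Delta S=0$, so $\Delta X\bullet H\Delta X=0$. Hence $\Delta X$, $\Delta S$ and $\Delta y$ vanish.

**Definition 2.2.** A *deterministic method* receives $\mathbf M$, $m$, $\varepsilon$ and $b$, and makes a sequence of calls. Each call, the decision to stop and the output are arbitrary functions of these data and of the earlier answers.

We denote by $T^*=T^*(\mathbf M,m,\varepsilon)$ the least number with the following property. Some deterministic method, on every problem satisfying (2), makes at most $T^*$ calls and returns an interval of length at most $\varepsilon$ that contains $z^*$.

A feasible triple with $X\bullet S\le\varepsilon$ provides such an interval. So does a feasible $X$ with $C\bullet X\le z^*+\varepsilon$. A lower bound on $T^*$ therefore applies to both of these tasks.

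**Remark 1.** An inner iteration of Algorithm 1 is one call, and a line search on $\Psi$ needs no call. Predictor-corrector and infeasible methods that solve a bounded number of systems (4) per iteration make a bounded number of calls per iteration. Taking $U=R=0$ gives $\Delta y=(\mathcal AH^{-1}\mathcal A^*)^{-1}w$, so weighted least squares problems are included. Projections onto the cone are free.

The following terminology will be convenient.

**Definition 2.3.** A *query* on a Euclidean space is a pair $(H,r)$ consisting of a positive operator and a vector. A pair $(\mathcal P,\mathcal Q)$ of mutually orthogonal subspaces *settles* the query if $r\in H\mathcal P+\mathcal Q$.

In that case $r=Hp+q$ with $p\in\mathcal P$ and $q\in\mathcal Q$. The same $p,q$ solve $Hp+q=r$, $p\in W$, $q\in W^\perp$, for every subspace $W$ with $\mathcal P\subseteq W\subseteq\mathcal Q^\perp$. The adversary will use this with $W=\ker\mathcal A$.

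## 3. Properties of the Newton System

### 3.1. Solutions with large entries of both signs

The first lemma shows that no query can prevent concentrated directions. Its proof uses the resolvent parametrization of monotone operators, due to Minty [18].

**Lemma 3.1.** *Let $n\ge10^4$, $h=\lfloor n/4\rfloor$, and let $J\subset\{1,\dots,n\}$ have $2h$ elements. Let $(H,r)$ be a query on $\mathbb R^n$ with $r\ne0$. Then there are nonzero vectors $p,q$ and distinct indices $i,i',j,j'\in J$ such that $Hp+q=r$, $p^Tq=0$ and*
$$\min\{p_i,\,-p_{i'}\}\ge\frac{\|p\|}8,\qquad \min\{q_j,\,-q_{j'}\}\ge\frac{\|q\|}8.\tag{5}$$

*Proof.* For $\kappa>0$ let $K=(I+\kappa H)^{-1}$. If $z=g+\kappa Hg\neq0$, then $Kz=g$ and $(2K-I)z=g-\kappa Hg$. Since $g^THg>0$,
$$\|Kz\|\le\|z\|,\qquad \|(2K-I)z\|<\|z\|.\tag{6}$$
In particular, $\sum_{k,l}K_{kl}^2\le n$.

We have $K\to I$ as $\kappa\to0$ and $K\to0$ as $\kappa\to\infty$. The $h$-th largest of the numbers $K_{kk}$, $k\in J$, is continuous in $\kappa$. Fix $\kappa$ so that it equals $1/2$. Then $J$ splits into sets $J_1,J_2$ of size $h$, with $K_{kk}\ge1/2$ on $J_1$ and $K_{kk}\le1/2$ on $J_2$.

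Put $u=\kappa Kr\ne0$. Choose two distinct indices $i,i'\in J_1$ and, independently, two distinct indices $j,j'\in J_2$, uniformly at random. Let $F=\{i,i',j,j'\}$ and
$$\Lambda=\sum_{k\in F}\frac{u_k^2}{\|u\|^2}+\sum_{k,l\in F,\ k\ne l}K_{kl}^2.$$
A given index lies in $F$ with probability at most $2/h$, and a given pair with probability at most $4/h^2$. As $n\le5h$, the expectation of $\Lambda$ is at most $2/h+4n/h^2\le22/h$. Since $h\ge2500$, we can fix the indices so that $7\Lambda\le1/16$.

For $\lambda\ge0$ define
$$z=\lambda(e_i-e_{i'}-e_j+e_{j'}),\qquad p=u+Kz,\qquad q=(p-z)/\kappa.$$
Then $\kappa(Hp+q)=(I+\kappa H)p-z=\kappa r$, and
$$4\kappa\,p^Tq=\|2u+(2K-I)z\|^2-\|z\|^2.$$
This quantity is positive at $\lambda=0$, and by (6) it is negative for large $\lambda$. Fix $\lambda>0$ where it vanishes. Then
$$\|p\|^2+\kappa^2\|q\|^2=\|z\|^2=4\lambda^2,\qquad 2\|u\|\le\|z\|+\|(2K-I)z\|\le4\lambda.$$
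For $k\in F$, the Cauchy–Schwarz inequality gives
$$|p_k-K_{kk}z_k|\le\lambda\Big(\frac{2|u_k|}{\|u\|}+\sum_{l\in F\setminus\{k\}}|K_{kl}|\Big)\le\lambda\sqrt{7\Lambda}\le\frac\lambda4.$$
Hence $p_i\ge\lambda/4$ and $p_{i'}\le-\lambda/4$. Likewise $\kappa q_k$ is within $\lambda/4$ of $-(1-K_{kk})z_k$, so $\kappa q_j\ge\lambda/4$ and $\kappa q_{j'}\le-\lambda/4$. Since $\|p\|\le2\lambda$ and $\kappa\|q\|\le2\lambda$, we obtain (5). □

### 3.2. Elimination of known directions

Once some directions have been revealed, later queries can be transferred to a smaller space.

**Definition 3.2.** A *reduction* from a Euclidean space $\mathbf V$ to a Euclidean space $\mathbf V'$ consists of subspaces $\mathcal P,\mathcal Q\subseteq\mathbf V$ and linear maps $\Xi,\Sigma:\mathbf V'\to\mathbf V$ such that
$$\mathcal P\perp\mathcal Q,\qquad \Sigma^*\mathcal P=0,\qquad \Xi^*\mathcal Q=0,\qquad \Sigma^*\Xi=I,$$
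and $\dim\mathcal P+\dim\mathcal Q+\dim\mathbf V'=\dim\mathbf V$. The *lift* of a pair $(\mathcal P',\mathcal Q')$ of orthogonal subspaces of $\mathbf V'$ is $(\mathcal P+\Xi\mathcal P',\ \mathcal Q+\Sigma\mathcal Q')$.

These relations show that the two lifted subspaces are orthogonal. They also show that both sums are direct and that $\Xi,\Sigma$ are injective, so the dimensions add.

**Lemma 3.3.** *Fix a reduction from $\mathbf V$ to $\mathbf V'$. For every query $(H,r)$ on $\mathbf V$ there is a query $(H',r')$ on $\mathbf V'$ such that the lift of any pair settling $(H',r')$ settles $(H,r)$.*

*Proof.* The direct sum $\mathcal Q\oplus\Sigma\mathbf V'$ lies in $\mathcal P^\perp$, and equals it by dimension. Since $H$ is positive, $H\mathcal P\cap\mathcal P^\perp=\{0\}$. Thus
$$\mathbf V=H\mathcal P\oplus\mathcal Q\oplus\Sigma\mathbf V'.$$
Let $\pi:\mathbf V\to\mathbf V'$ be the linear map defined by $z-\Sigma\pi z\in H\mathcal P+\mathcal Q$. Put $H'=\pi H\Xi$ and $r'=\pi r$.

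Let $u\in\mathbf V'$ be nonzero. Write $H\Xi u=Hp+q+\Sigma H'u$ with $p\in\mathcal P$ and $q\in\mathcal Q$. The vector $z=\Xi u-p$ satisfies $\Sigma^*z=u$, $z\perp q$ and $Hz=q+\Sigma H'u$. Therefore $z\ne0$ and
$$\langle u,H'u\rangle=\langle z,Hz\rangle>0.$$
So $H'$ is positive.

Finally, if $r'=H'p'+q'$, then $\pi(r-H\Xi p'-\Sigma q')=0$. This means that $r-H\Xi p'-\Sigma q'\in H\mathcal P+\mathcal Q$, as required. □

## 4. Algorithm Analysis for LO and SDO

### 4.1. Decrease of the gap during one query

The next lemma is the main step. It settles one query and replaces the starting pair $(x,s)$ by a pair $(x',s')$ with four fewer variables and nearly the same gap. Parts b)–d) will allow us to carry nonnegative vectors back from the smaller problem.

**Lemma 4.1.** *Let $n\ge10^4$, let $x,s\in\mathbb R^n$ have positive entries, and put $\Gamma=x^Ts$. For every query $(H,r)$ on $\mathbb R^n$ there is a reduction $(\mathcal P,\mathcal Q,\Xi,\Sigma)$ from $\mathbb R^n$ to $\mathbb R^{n-4}$ such that $(\mathcal P,\mathcal Q)$ settles the query and $\dim\mathcal P=\dim\mathcal Q=2$. Moreover, the vectors $x'=\Sigma^Tx$ and $s'=\Xi^Ts$ have positive entries, and with $\Gamma'=x'^Ts'$ the following hold for some $\bar x,\bar s\in\mathbb R^n$:*

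*a) $\Gamma'\ge(1-48\sqrt{2/n})\,\Gamma$;*

*b) $s^T\bar x=x^T\bar s=(\Gamma-\Gamma')/2$;*

*c) $\bar x+\Xi x'-x\in\mathcal P$ and $\bar s+\Sigma s'-s\in\mathcal Q$;*

*d) for $u\ge0$, we have $\bar x+\Xi u\ge0$ if $s'^Tu\le\Gamma'/2$, and $\bar s+\Sigma u\ge0$ if $x'^Tu\le\Gamma'/2$.*

*Proof.* Every pair settles a query with $r=0$, so we may assume $r\ne0$.

We may also assume $x=s=v$. Indeed, let $G=\operatorname{diag}(\sqrt{x_l/s_l})$ and $v=G^{-1}x=Gs$. A construction for $(v,v)$ and the query $(GHG,Gr)$ gives one for the original data if we multiply $\mathcal P,\Xi,\bar x$ by $G$ and $\mathcal Q,\Sigma,\bar s$ by $G^{-1}$.

Let $J$ index the $2\lfloor n/4\rfloor$ smallest entries of $v$. Then $v_k^2\le2\Gamma/n$ for $k\in J$. Take $p,q,i,i',j,j'$ from Lemma 3.1. Let $L$ be the set of the other $n-4$ indices, and identify $\mathbb R^{n-4}$ with $\mathbb R^L$. Put $\delta=8\sqrt{2/n}$, so that $\delta<1/8$.

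*Nonnegative corrections.* For real $\zeta$ define
$$f(\zeta)=\frac{\zeta^-}{p_i}e_i+\frac{\zeta^+}{|p_{i'}|}e_{i'},\qquad g(\zeta)=\frac{\zeta^-}{q_j}e_j+\frac{\zeta^+}{|q_{j'}|}e_{j'}.$$
These vectors are nonnegative, and $p^Tf(\zeta)=q^Tg(\zeta)=-\zeta$. By (5),
$$v^Tf(\zeta)\le\delta\sqrt\Gamma\,\frac{|\zeta|}{\|p\|},\qquad v^Tg(\zeta)\le\delta\sqrt\Gamma\,\frac{|\zeta|}{\|q\|}.\tag{7}$$
Let $\omega$ and $\eta$ be the multiples of $|p_{i'}|e_i+p_ie_{i'}$ and $|q_{j'}|e_j+q_je_{j'}$ with $v^T\omega=v^T\eta=1$. Then $\omega,\eta\ge0$ and $p^T\omega=q^T\eta=0$.

*The smaller problem.* For $l\in L$ put
$$\tilde x_l=v_l+v^Tf(p_l),\qquad \tilde s_l=v_l+v^Tg(q_l).$$
Both numbers are at least $v_l$. By (7), $\|\tilde x\|$ and $\|\tilde s\|$ are at most $(1+\delta)\sqrt\Gamma$. Hence $\tilde\Gamma=\tilde x^T\tilde s$ satisfies
$$(1-8/n)\Gamma\le\tilde\Gamma\le(1+\delta)^2\Gamma.$$
Since $2\delta\ge8/n$, the number $\rho=(1-2\delta)\Gamma/\tilde\Gamma$ lies in $(0,1]$. Define the columns of $\Sigma$ and $\Xi$, for $l\in L$, by
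$$\sigma_l=e_l+f(p_l)-(1-\rho)\tilde x_l\,\omega,\qquad \xi_l=e_l+g(q_l)-(1-\rho)\tilde s_l\,\eta.\tag{8}$$
The support of $\sigma_l$ lies in $\{l,i,i'\}$ and that of $\xi_l$ lies in $\{l,j,j'\}$. Therefore
$$\Sigma^T\Xi=I,\qquad \Sigma^Tp=0,\qquad \Xi^Tq=0,\qquad x'=\rho\tilde x,\qquad s'=\rho\tilde s.$$
It follows that
$$\Gamma'=\rho^2\tilde\Gamma=\rho(1-2\delta)\Gamma\ge\Big(\frac{1-2\delta}{1+\delta}\Big)^2\Gamma\ge(1-6\delta)\Gamma.$$
This proves a).

*The vectors $\bar x$ and $\bar s$.* Put
$$\bar s=f(-v^Tp)+c\,\omega,\qquad \bar x=g(-v^Tq)+c'\eta,$$
where $c$ and $c'$ are chosen so that b) holds. Then
$$p^T(\bar s-v)=0,\qquad q^T(\bar x-v)=0.\tag{9}$$
By (7), $v^Tf(-v^Tp)\le\delta\Gamma$. Using $(1-2\delta)\Gamma=\Gamma'/\rho$, we get
$$c\ge\frac{\Gamma-\Gamma'}2-\delta\Gamma=\frac{1-\rho}{\rho}\cdot\frac{\Gamma'}2.$$
For $u\ge0$, (8) shows that $\bar s+\Sigma u$ is a nonnegative vector plus
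$$\Big(c-\frac{1-\rho}\rho\,x'^Tu\Big)\omega.$$
This last vector is nonnegative when $x'^Tu\le\Gamma'/2$. The same argument applies to $\bar x+\Xi u$. This proves d).

*The subspaces.* Define
$$\bar p=\bar x+\Xi x'-v,\qquad \bar q=\bar s+\Sigma s'-v,$$
and let $\mathcal P=\operatorname{span}\{p,\bar p\}$ and $\mathcal Q=\operatorname{span}\{q,\bar q\}$. Then c) holds and $r\in H\mathcal P+\mathcal Q$.

By their supports, $\Sigma^T\bar x=0$ and $\Xi^T\bar s=0$. Hence $\Sigma^T\bar p=x'-x'=0$, and likewise $\Xi^T\bar q=0$. From (9) we get $q^T\bar p=p^T\bar q=0$, and we already have $p^Tq=0$.

It remains to check $\bar p^T\bar q=0$. The vector $\bar x+\Xi x'$ vanishes at $i$ and $i'$, so
$$\bar p^T\bar s=-v^T\bar s=-\frac{\Gamma-\Gamma'}2,\qquad \bar p^Tv=\frac{\Gamma-\Gamma'}2+\Gamma'-\Gamma=-\frac{\Gamma-\Gamma'}2.$$
Since $\Sigma^T\bar p=0$, this gives $\bar p^T\bar q=\bar p^T(\bar s-v)=0$. Thus $\mathcal P\perp\mathcal Q$.

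Finally, $p\ne0$, $\omega^Tp=0$ and $\omega^T\bar p=-1$, so $\dim\mathcal P=2$. Using $\eta$ in the same way, $\dim\mathcal Q=2$. Hence $(\mathcal P,\mathcal Q,\Xi,\Sigma)$ is a reduction. □

The smaller problem has the same form as the original one, so the lemma can be iterated.

**Proposition 4.2.** *Let $t\ge0$ be an integer, $n_0\ge10^4$ and $n\ge n_0+4t$. Let $x,s\in\mathbb R^n$ have positive entries, and put $\mathcal P_0=\mathcal Q_0=\{0\}$. There is a rule for responding to $t$ queries on $\mathbb R^n$, presented one at a time, with the following properties.*

*a) The response to the $k$-th query is a pair $(\mathcal P_k,\mathcal Q_k)$ that settles it, with $\mathcal P_k\supset\mathcal P_{k-1}$, $\mathcal Q_k\supset\mathcal Q_{k-1}$ and $\dim\mathcal P_k=\dim\mathcal Q_k=2k$.*

*b) After the last response there are vectors $\hat x,\hat s\ge0$ and a number $\gamma\ge(1-48\sqrt{2/n_0})^t\,x^Ts$ such that*
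$$\hat x-x\perp\mathcal Q_t,\qquad \hat s-s\perp\mathcal P_t,\qquad s^T\hat x=x^T\hat s=\frac{x^Ts-\gamma}2.$$

*Proof.* We use induction on $t$. For $t=0$ take $\hat x=\hat s=0$ and $\gamma=x^Ts$.

For $t\ge1$, respond to the first query with the pair $(\mathcal P,\mathcal Q)$ of Lemma 4.1. Transfer each later query to $\mathbb R^{n-4}$ by Lemma 3.3. Apply there the rule for $t-1$ queries and the vectors $x',s'$, and respond with the lift of its response. This gives a).

Let $\mathcal P',\mathcal Q',\hat x',\hat s',\gamma$ be the final objects of the smaller problem. Lemma 4.1 a) gives the required bound on $\gamma$. In particular $\gamma>0$. Put
$$\hat x=\bar x+\Xi\hat x',\qquad \hat s=\bar s+\Sigma\hat s'.$$
Since $s'^T\hat x'=(\Gamma'-\gamma)/2\le\Gamma'/2$, Lemma 4.1 d) gives $\hat x\ge0$. By Lemma 4.1 b),
$$s^T\hat x=\frac{\Gamma-\Gamma'}2+\frac{\Gamma'-\gamma}2=\frac{\Gamma-\gamma}2.$$
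By Lemma 4.1 c), $\hat x-x\in\mathcal P+\Xi(\hat x'-x')$. Since $\hat x'-x'\perp\mathcal Q'$, this vector is orthogonal to $\mathcal Q+\Sigma\mathcal Q'=\mathcal Q_t$. The claims for $\hat s$ follow in the same way. □

### 4.2. Complexity bounds

We now turn the responses into actual problems.

**Theorem 4.3.** *Let $n\ge40000$, $1\le m<N$ and $k=\min\{m,N-m,n\}$. Let $T\ge0$ be an integer with $2T+1\le k/8$. For every deterministic method there are two problems satisfying (2), with the same $b$ and with orthonormal matrices $A_1,\dots,A_m$, on which its first $T$ calls have identical answers. Their optimal values satisfy*
$$z_1^*\ge\frac{n+\gamma}2,\qquad z_2^*\le\frac{n-\gamma}2,\qquad\text{where}\quad\gamma\ge n\exp\Big(-\frac{135(2T+1)}{\sqrt n}\Big).$$

*Proof.* Put $t=2T+1$, $\ell=\lfloor k/2\rfloor$ and $m'=\max\{\ell,\ m-N+n\}$. Since $k\ge8$, we have
$$2t+1\le\ell\le m'\le n-\ell,\qquad 0\le m-m'\le N-n.$$

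*Queries on $\mathbf M$.* Split the matrices in $\mathbf M$ with zero diagonal into orthogonal subspaces $\mathcal P^0$ and $\mathcal Q^0$, with $\dim\mathcal Q^0=m-m'$. For LO both are $\{0\}$. Together with $\Xi=\Sigma=\operatorname{diag}$, they form a reduction from $\mathbf M$ to $\mathbb R^n$.

Apply Lemma 3.3 and Proposition 4.2 with $x=s=(1,\dots,1)^T$ and $n_0=n/2$. We can then settle $t$ successive queries on $\mathbf M$ by a growing pair $(\mathcal P,\mathcal Q)$ that starts at $(\mathcal P^0,\mathcal Q^0)$. Each subspace gains two dimensions per query. At the end,
$$\dim\mathcal Q=m-m'+2t<m,\qquad \dim\mathcal P=N-m-(n-m')+2t<N-m.\tag{10}$$
The matrices $\hat X=\operatorname{diag}(\hat x)\succeq0$ and $\hat S=\operatorname{diag}(\hat s)\succeq0$ satisfy
$$\hat X-E\perp\mathcal Q,\qquad \hat S-E\perp\mathcal P,\qquad \operatorname{tr}\hat X=\operatorname{tr}\hat S=\frac{n-\gamma}2,\tag{11}$$
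with $\gamma\ge n(1-96/\sqrt n)^t$. Here $96/\sqrt n\le0.48$, and $1-\zeta\ge e^{-1.4\zeta}$ on $[0,0.48]$. This gives the stated bound on $\gamma$.

*Answers to the calls.* Along with $(\mathcal P,\mathcal Q)$ we keep a linear isometry $\mathcal B:\mathcal Q\to\mathbb R^m$. We extend it whenever $\mathcal Q$ grows, which is possible by (10). The calls are answered as follows.

a) For $\mathcal AU$, settle the query $(I,U)$. Write $U=p+q$ with $p\in\mathcal P$ and $q\in\mathcal Q$, and answer $\mathcal Bq$.

b) For $\mathcal A^*w$, settle the query $(I,0)$. Since $\mathcal Q$ grows, we can extend $\mathcal B$ so that its range contains $w$. Answer $\mathcal B^{-1}w$.

c) For system (4), first obtain $Z=\mathcal B^{-1}w$ as in b). Then settle the query $(H,\ R-U-HZ)$, and write $R-U-HZ=Hp+q$ with $p\in\mathcal P$ and $q\in\mathcal Q$. Answer
$$\Delta X=Z+p,\qquad \Delta y=-\mathcal Bq,\qquad \Delta S=U+q.$$

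Before the method starts, we determine $b=\mathcal AE$ by rule a). The vector $b$ and the first $T$ calls use at most $t$ queries. Any remaining queries are taken to be $(I,0)$.

Now let $W$ be any subspace of dimension $N-m$ with $\mathcal P\subseteq W\subseteq\mathcal Q^\perp$. Define $\mathcal A$ to vanish on $W$, and on $W^\perp$ to be an isometry onto $\mathbb R^m$ that extends $\mathcal B$. Then $\mathcal A\mathcal A^*=I$, so the $A_i$ are orthonormal. Moreover,
$$\mathcal Ap=0\quad(p\in\mathcal P),\qquad \mathcal Aq=\mathcal Bq,\quad \mathcal A^*\mathcal Bq=q\quad(q\in\mathcal Q).$$
Hence $b$ and all the answers are correct for this $\mathcal A$.

*The two problems.* By (10) and (11), we can choose such a subspace $W_1$ orthogonal to $\hat S-E$. We can also choose such a subspace $W_2$ containing $\hat X-E$.

In the first problem, every feasible $X$ satisfies $(\hat S-E)\bullet(X-E)=0$. Therefore
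$$\operatorname{tr}X=n+\hat S\bullet X-\operatorname{tr}\hat S\ge\frac{n+\gamma}2.$$
In the second problem $\hat X$ is feasible, so $z_2^*\le\operatorname{tr}\hat X=(n-\gamma)/2$. □

**Theorem 4.4.** *Let $1\le m<N$ and $0<\varepsilon\le n/2$, and let $M$ be given by (1). There are absolute constants $c_1,c_2>0$ such that*
$$c_1\min\{M,n\}\le T^*+1\le c_2M.\tag{12}$$
*Thus $T^*+1=\Theta(M)$ for LO, and also for SDO whenever $M\le n$. For $n\ge40000$ we have explicitly*
$$2T^*+1\ge\min\Big\{\frac m8,\ \frac{N-m}8,\ \frac n8,\ \frac{\sqrt n}{135}\log\frac n\varepsilon\Big\}.\tag{13}$$
*The upper bound is attained by methods that return a feasible triple with $X\bullet S\le\varepsilon$.*

*Proof.* Suppose that (13) fails. Apply Theorem 4.3 to an optimal method with $T=T^*$. The method returns the same interval on two problems with $z_1^*-z_2^*\ge\gamma>\varepsilon$, which is impossible. This proves (13), and hence the lower bound in (12) for $n\ge40000$. For smaller $n$ that bound follows from $T^*+1\ge1$.

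For the upper bound we use the best of three methods. The first is the small-update method of Section 2.1, with $O(\sqrt n\log\fr n\varepsilon)$ calls. The second learns all the $A_i$ with $m$ calls of type b), and then solves the problem without further calls.

The third maintains a subspace $\mathcal P\subseteq\ker\mathcal A$, initially $\{0\}$. Without any call, it finds positive semidefinite matrices
$$X\in E+\mathcal P,\qquad S\in E+\mathcal P^\perp,\qquad X\bullet S=0.$$
They exist by strong duality, since both affine spaces contain $E$. It then solves (4) with $H=I$, $w=0$, $U=0$ and $R=S-E$. The answer $\Delta X$ is the orthogonal projection of $S-E$ onto $\ker\mathcal A$.

If $\Delta X=0$, then $(X,\Delta y,S)$ is optimal. Otherwise $\Delta X$ is a nonzero element of $\ker\mathcal A$ orthogonal to $\mathcal P$, and the method adds it to $\mathcal P$ and repeats. It stops after at most $N-m+1$ calls. □

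### 4.3. Consequences for particular methods

For kernel-based methods the result can be stated directly in terms of iterations.

**Corollary 4.5.** *Let $n\ge40000$, $m=\lfloor n/2\rfloor$ and $ne^{-\sqrt n}\le\varepsilon\le n/2$. In Algorithm 1, let the kernel function, the updates of $\mu$ and the primal and dual step sizes be chosen by any deterministic rules. These rules may depend on $n$, $b$, $\varepsilon$ and on all iterates and directions computed so far. Then, for LO and for SDO, there is a problem on which at least*
$$\frac{\sqrt n}{270}\log\frac n\varepsilon-\frac12$$
*inner iterations are needed to reach $X\bullet S\le\varepsilon$.*

*Proof.* Let $T\ge0$ be the largest integer with $2T+1<\frac{\sqrt n}{135}\log\frac n\varepsilon$. Then $2T+1\le n/135\le\lfloor n/2\rfloor/8$, so Theorem 4.3 applies. During the first $T$ inner iterations, the iterates are the same on its two problems and are feasible for both. Their gaps are therefore at least $z_1^*-z_2^*>\varepsilon$. So at least $T+1$ iterations are needed, and the maximality of $T$ gives the claim. □

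The same proof applies to every other positive scaling chosen from this information. If an iteration uses at most $d$ calls, the bound is divided by $d$. Thus a bounded number of corrector steps does not change its order.

**Remark 2.** For LO, the randomized method of [10] needs $\sqrt m\log\frac n\varepsilon$ weighted least squares solves, up to powers of $\log n$. For $m\le\sqrt n$ and $\varepsilon=n/2$, Theorem 4.4 gives $T^*+1=\Theta(m)$. At $m=\lfloor\sqrt n\rfloor$ the two counts are about $n^{1/4}$ and $n^{1/2}$. In this range a deterministic method can do no better, up to a constant factor, than to read the constraints one by one.

**Remark 3.** The proof of Theorem 4.3 uses only two facts about the cone. It is self-dual, and an isometric embedding of $\mathbb R^n$ maps the nonnegative orthant into it and the all-one vector to $E$. In a Euclidean Jordan algebra of rank $n$ with the trace inner product, a Jordan frame gives such an embedding. Hence (13) holds for every symmetric cone of rank $n\ge40000$ and dimension $N$.

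## 5. Conclusion

We have determined, up to absolute constants, how many Newton systems and products a deterministic method needs for LO from a central starting point. For $\varepsilon\le n/2$ the answer is $\min\{m,\ n-m,\ \sqrt n\log\frac n\varepsilon\}$. The corresponding formula holds for SDO as long as its value is at most $n$. In these ranges the classical small-update method is optimal, unless it is cheaper to learn the constraints or their null space. A new kernel function may improve the constants, the large-update bounds or the practical behavior, but not this worst-case order.

The result counts calls. It does not bound the running time of methods that work directly with the entries of the data, such as [19]. The hard problems have real data and depend on the method, and the constants have not been optimized. Our proof does not cover randomized methods. Future work may ask whether the bound of [10] is optimal among randomized methods for LO, and whether (1) remains the correct order for SDO when $M>n$.
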